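# Thom's Gradient Conjecture under Compression: Exact Speed and Phase Transition of Amplified-Differential Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amplified-differential compression method (ADC-DGD) of Zhang, Liu, Zhu and Bentley multiplies its $k$-th message by $k^\gamma$ before compressing it. Its authors observed that raising $\gamma$ speeds up convergence only up to a point. We determine the law behind this observation for real-analytic and smooth semialgebraic objectives, with no convexity or nondegeneracy assumption. There are three results. i) With a constant step-size, bounded compression errors and $\gamma>1/2$, almost every bounded run converges, and its error is either at most $k^{1/2-\gamma+o(1)}$ or equal to $(v+o(1))k^{-\beta}$. Here $v\neq0$, and $\beta$ lies in a finite set of rationals that depends on neither $\gamma$ nor the compressor. ii) The transition at $\gamma=1/2+\beta$ is sharp. iii) An analogous law holds for diminishing step-sizes and for stochastic gradient descent. Thus the conclusion of Thom's gradient conjecture, that the limit is approached from a definite direction, holds for every such run that converges polynomially more slowly than its noise.

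## I. Introduction

In distributed gradient descent (DGD) [2], the nodes of a network minimize a sum of local objectives by combining gradient steps with neighborhood averaging. Compressing the messages injects noise. Zhang et al. [1] showed how to make this noise decay like $k^{-\gamma}$: transmit state differences, and amplify them by $k^\gamma$. Amplification enlarges the transmitted numbers, so one wants to know how much of it is useful. The upper bounds in [1] stop improving at $\gamma=1$, which that paper interprets as a phase transition.

An upper bound does not describe what a run actually does, and three questions remain. *i) How fast do the compressed iterates approach their limit? ii) When does compression disappear from the leading term of the error? iii) Does the geometry of exact gradient trajectories survive the noise?*

These questions are difficult even without noise. Łojasiewicz [7] proved that bounded gradient trajectories of analytic functions converge. Thom conjectured that they approach their limit from a definite direction, and Kurdyka, Mostowski and Parusiński [8] proved it. Both proofs use pointwise inequalities for the gradient. In a narrow valley, however, noise keeps the iterate on the walls, where the gradient can be far larger than the slope that governs progress. Our results are as follows.

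- We prove a dichotomy for ADC-DGD. Either a run reaches the noise floor, or its error has an exact leading term with a rational exponent and a fixed direction. In the second case we also give the leading term of the objective gap.
- We locate the phase transition. For bounded compression errors, an intrinsic rate $k^{-\beta}$ requires $\gamma>1/2+\beta$ in general. Below this value, both the rate and the limiting direction can be lost. The value $\gamma=1$ corresponds to a quartic minimum.
- We derive the dichotomy from a general theorem on noisy gradient iterations. It covers stochastic gradient descent (SGD) with bounded noise and step-sizes $k^{-\eta}$ for every $\eta\in(1/2,1)$.

Section II discusses earlier work. Section III recalls the algorithm and gives an example. Section IV states the results and outlines their proofs, and Section V concludes. The appendices contain the full proofs.

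## II. Related Work

*1) Compressed network optimization:* Convergence of uncompressed nonconvex DGD under a Łojasiewicz inequality is studied in [3]. Compression of state differences is analyzed in [1], [4]–[6]. These works give upper bounds, and do not identify the leading term of a nonconvex run.

*2) Exact gradient trajectories:* The theorem of [8] was extended to polynomially bounded o-minimal structures in [9]. Choi and Hung [10] extended it to nonlinear evolution equations, with exact decay rates. These results are deterministic. Our last step uses the control function $F/r^l$ of [8].

*3) Noisy gradient iterations:* For SGD on analytic functions, Tadić [11] proves convergence of the iterates for $\eta>3/4$, and Dereich and Kassing [12] for $\eta>2/3$. With noise of size $k^{-\gamma}$, the condition in [12] requires $\gamma>1-\eta/2$. The analogous restriction is necessary for gradient-like diffusions [13]. Optimal rates are known under a local Polyak–Łojasiewicz condition [14], which excludes the degenerate points treated here. We know of no earlier theorem giving limiting directions or exact rates for noisy gradient iterations at arbitrary analytic critical points.

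*4) Stratifications:* Lai and Song [15], and Chzhen and Schechtman [16], analyze subgradient sequences through neighborhoods of strata. We also use such neighborhoods. Our geometric inputs are Mostowski's Lipschitz stratifications [17], in the uniform version of Halupczok and Yin [18], and the quasi-convex decomposition of [9]. Lemma 1(d) below is a variant of an estimate in [17]. Grouping iterations into time windows is standard; see [11].

## III. Network Consensus Optimization with Amplified Compression

### A. The Algorithm

Each of $N$ nodes holds $f_i:\mathbb R^P\to\mathbb R$. The mixing matrix $\mathbf W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Given a compressor $\mathcal C$, ADC-DGD [1] performs
$$\tilde x_{j,k}=\tilde x_{j,k-1}+k^{-\gamma}\mathcal C\big(k^\gamma(x_{j,k}-\tilde x_{j,k-1})\big),\qquad x_{i,k+1}=\sum_j\mathbf W_{ij}\tilde x_{j,k}-\alpha_k\nabla f_i(x_{i,k}).$$
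Stack the local variables, put $\mathbf Z=\mathbf W\otimes\mathbf I_P$, and let $\boldsymbol\epsilon^k$ collect the errors $\mathcal C(z)-z$. Then
$$\mathbf x^{k+1}=\mathbf Z\mathbf x^k-\alpha_k\nabla\mathbf f(\mathbf x^k)+k^{-\gamma}\mathbf Z\boldsymbol\epsilon^k.\tag{1}$$
For $\alpha_k=\alpha$, this is a noisy unit gradient step on
$$L_\alpha(\mathbf x)=\tfrac12\mathbf x^\top(\mathbf I-\mathbf Z)\mathbf x+\alpha\sum_if_i(x_i).$$

### B. A Motivating Example

Let $l\ge4$ be even. Let $g(u)=u^l/l$ on $[-1,1]$, continued as a $C^2$ function with $g''=l-1$ outside. Give every node the objective $g(u)+\operatorname{dist}(s,[-R,R])^2$ on $\mathbb R^2$. Take $\mathbf W=\mathbf 1\mathbf 1^\top/N$ and $\alpha<1/(l-1)$, and start at the origin. Let the compression errors be independent and uniform on $[-\frac12,\frac12]^2$, as in subtractively dithered rounding. All nodes then hold the same iterate $x_k$.

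**Proposition 1.** *Let $\gamma>1/2$ and $\beta=1/(l-2)$. On an event whose probability tends to $1$ as $R\to\infty$, the iterates converge to some $x_\infty$, and:*

- *If $\gamma>1/2+\beta$, then $((l-2)\alpha k)^\beta(x_k-x_\infty)\to(\pm1,0)$.*
- *If $\gamma<1/2+\beta$, then $\limsup k^{\gamma-1/2}|x_k-x_\infty|=\infty$, and the direction of $x_k-x_\infty$ accumulates at both $(0,1)$ and $(0,-1)$.*

The proof is in Appendix G. We now show that all subanalytic objectives obey a law of this kind.

## IV. The Speed Law of ADC-DGD

### A. Assumptions

Call a function *tame* if its gradient is locally Lipschitz and its restriction to every ball is subanalytic. This includes all real-analytic functions, and all semialgebraic functions with locally Lipschitz gradient. Fix a compact convex set $B$.

**Assumption 1.** Each $f_i$ is tame, and $\nabla f_i$ is $L$-Lipschitz on $B$.

**Assumption 2.** Given the past, $\boldsymbol\epsilon^k$ has mean zero and uniformly bounded $q$-th moment, where $q\ge2$. We write $q=\infty$ if this holds for every finite $q$.

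The case $q=2$ is the compressor class of [1]. Unbiased quantizers with bounded error have $q=\infty$.

**Definition 1.** Consider step-sizes $\alpha_k=\alpha k^{-\eta}$ with $0\le\eta<1$, and put $t_k=\sum_{i<k}\alpha_i$. A sequence $(x_k)$ obeys the *speed law* for $F$, with floor exponent $\omega$ and exponent set $\mathcal E$, if it converges to a stationary point $x_\infty$ of $F$, satisfies $|\nabla F(x_k)|^2=o(1/t_k)$, and falls under one of the following cases.

**(A)** For some $v\ne0$ and some $\beta\in\mathcal E$ with $(1-\eta)\beta<\omega$,
$$t_k^{\beta}(x_k-x_\infty)\to v,\qquad t_k^{1+2\beta}\big(F(x_k)-F(x_\infty)\big)\to\frac{\beta^2|v|^2}{1+2\beta}.$$

**(B)** $|x_k-x_\infty|\le k^{-\omega+o(1)}$ and $|F(x_k)-F(x_\infty)|\le k^{-(1-\eta)-2\omega+o(1)}$.

### B. Main Results

For each tame $F$ and each $B$, we construct a **finite set $\mathcal E(F,B)$ of positive rationals**. It depends only on $F$ and $B$.

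**Theorem 1 (Constant Step-Size).** *Under Assumptions 1–2, let $\alpha<(1+\lambda_N)/L$ and $\omega=\gamma-\frac12-\frac1q>0$. Almost surely on the event that all local iterates stay in $B$, the sequence $\mathbf x^k$ obeys the speed law for $L_\alpha$, with unit step-size, floor exponent $\omega$ and exponent set $\mathcal E(L_\alpha,B^N)$.*

**Theorem 2 (Diminishing Step-Sizes).** *Under Assumptions 1–2, let $\frac12<\eta<1$ and $\omega=\min\{\gamma-\frac12-\frac1q,\,2\eta-1\}>0$. Almost surely on the same event, the network mean obeys the speed law for $F=\frac1N\sum_if_i$, with floor exponent $\omega$ and exponent set $\mathcal E(F,B)$. Every local iterate is within $o(k^{-\omega})$ of the mean.*

Both follow from the next theorem.

**Theorem 3 (Noisy Gradient Iterations).** *Let $F:\mathbb R^n\to\mathbb R$ be tame, with $L$-Lipschitz gradient on $B$. Let $\alpha_k=\alpha k^{-\eta}$ with $0\le\eta<1$, and assume $\alpha L<2$ if $\eta=0$. Consider an adapted sequence*
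$$x_{k+1}=x_k-\alpha_k\nabla F(x_k)+\xi_k+e_k,\tag{2}$$
*where $\xi_k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. Suppose that, for some $\omega>0$, we have $|\xi_k|\le Ck^{-1/2-\omega}$ with a deterministic $C$, and $|e_k|=O(k^{-1-\omega})$ almost surely on the event that all $x_k\in B$. Then, almost surely on that event, $(x_k)$ obeys the speed law with floor exponent $\omega$ and exponent set $\mathcal E(F,B)$.*

**Remark 1.** In case (A), $(x_k-x_\infty)/|x_k-x_\infty|$ converges, which is the conclusion of Thom's conjecture. Proposition 1 shows that this can fail in case (B). It also shows that the floor exponent in Theorem 1 is optimal for $q=\infty$.

**Remark 2.** SGD with bounded noise has $\omega=\eta-1/2$. Without noise, $\omega$ is arbitrary. Hence every exact run in $B$ either satisfies (A), with the same set $\mathcal E$, or converges faster than every power of $k$.

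**Remark 3.** The last-iterate rate $o(k^{-(1-\eta)})$ for the squared gradient is stated in [1]. It is deduced there from summability, which in general gives it only along a subsequence. Theorems 1–2 establish it for the whole sequence under the present hypotheses.

### C. Proofs of the Main Theorems

We outline the proof of Theorem 3. "Definable" means globally subanalytic. After multiplication by a semialgebraic $C^2$ cutoff, we may assume that $F$ is definable and compactly supported.

We use definable choice, monotonicity with bounds uniform in parameters, and the Łojasiewicz inequality [19]. A nonzero definable germ at $0^+$ is asymptotic to $cr^l$ with $l$ rational, and only finitely many $l$ occur in a definable family [20]. Consequently, a bounded one-parameter definable family of nonempty sets has a definable Hausdorff limit, which it approaches at a polynomial rate.

We write $\lesssim$ for an inequality up to a constant, and $\Lambda(\psi)$ for the Lipschitz constant of $\nabla\psi$.

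*Step 1) Stratifying the rescaled objective.* A *frame* is a tuple $(x_0,a_0,r,h)$ with $r>0$ and $0\le h\le r$. It determines
$$H(\hat x,a)=\frac{F(x_0+r\hat x)-a_0-ha}{r},\qquad X=\{(\hat x,a,w):w=0\text{ or }w=H(\hat x,a)\}\subset\mathbb R^{n+2}.$$
Appendix A provides closed sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^{n+1}=X$, depending definably on the frame. Each $X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold, and is partitioned into boundedly many *pieces*. Let $\Pi_\zeta$ be the orthogonal projection onto its tangent space at $\zeta$. Call a function $\psi$ *tangent* if $\Pi_\zeta\nabla\psi(\zeta)=\nabla\psi(\zeta)$ for all $\zeta\in X$.

**Lemma 1.** *Let $\zeta\in X^j\setminus X^{j-1}$ and $0<d\le\operatorname{dist}(\zeta,X^{j-1})$, with $d$ finite. The following hold uniformly over frames.*

*(a) If $\zeta'$ is in the same piece as $\zeta$, then $|(1-\Pi_\zeta)(\zeta'-\zeta)|\lesssim|\zeta'-\zeta|^2/d$.*

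*(b) If $e=\Pi_\zeta e$, some tangent $\psi$ has $\nabla\psi(\zeta)=e$ and $\Lambda(\psi)\lesssim|e|/d$.*

*(c) For each $z_0\in\mathbb R^{n+2}$, some tangent $\psi$ has $\Lambda(\psi)\lesssim1$ and $\frac12|z-z_0|^2\le\psi(z)\le2|z-z_0|^2$.*

*(d) Every tangent $\psi$ satisfies, with $x=x_0+r\hat x$,*
$$\big|r\langle\nabla_{\hat x}\psi(\hat x,a,0),\nabla F(x)\rangle-h\,\partial_a\psi(\hat x,a,0)\big|\lesssim\Lambda(\psi)\,|F(x)-a_0-ha|.$$

*Step 2) Averaging out the noise.* Put $\omega'=\omega/(1-\eta)$. Fix a rational $\rho\in(0,\omega')$ and let $\vartheta(t)=t^{-1-2\rho}$.

We select some of the times $t_k$ as *checkpoints*. If $\eta=0$, we select all of them. Otherwise, we select them so that late consecutive gaps lie in $[\frac1{8L},\frac1{4L}]$. Let $y(t)$ be the iterate at checkpoint $t$, and let $f(t)=F(y(t))$.

A *stretch* is an interval $S=[t,t']$ between checkpoints. It is a *window* if they are consecutive. Write $\tau=t'-t$, $y=y(t)$ and $\vartheta=\vartheta(t)$, and let $\Delta y,\Delta f$ be the increments over $S$. Put
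$$b=\vartheta+\max_Sf-\min_Sf,\qquad B_S=\{x:|x-y|\le C_0\sqrt{b\tau},\ |F(x)-f(t)|\le C_0b\}.$$

**Lemma 2.** *For a suitable $C_0$, almost surely, every stretch that starts late enough has the following properties.*

*(a) If $S$ is a window, then $\Delta f\le-c|\nabla F(y)|^2+C\vartheta$ and $|\Delta y|\lesssim|\nabla F(y)|+\sqrt\vartheta$.*

*(b) Every iterate with $t_k\in S$ lies in $B_S$ and satisfies $|\nabla F(x_k)|^2\lesssim b$.*

*(c) For every $\phi$ with Lipschitz gradient, if $m_-\le\langle\nabla\phi,\nabla F\rangle\le m_+$ on $B_S$, then*
$$\operatorname{dist}\big(-\langle\nabla\phi(y),\Delta y\rangle/\tau,\ [m_-,m_+]\big)\lesssim\Lambda(\phi)\,b+|\nabla\phi(y)|\sqrt{\vartheta/\tau}.$$

The lemma remains true if $\vartheta$ is increased, so sub-stretches may use the $\vartheta$ of their parent. The rest of the proof is deterministic and concerns late stretches only.

In a frame with $h>0$, *frame units* measure lengths in units of $r$, values (including $b$ and $\vartheta$) in units of $h$, and times in units of $r^2/h$. Put
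$$z(t)=\big((y(t)-x_0)/r,\ (f(t)-a_0)/h,\ 0\big)\in X.$$
Let $\psi$ be tangent and let $a$ be the second component of $z(t)$. Apply Lemma 2(c) to $\phi(x)=r^2\psi((x-x_0)/r,a,0)$ and use Lemma 1(d). Together with Lemma 2(b), this gives, in frame units,
$$|\Delta y|^2\lesssim b\tau,\qquad|\langle\nabla\psi(z(t)),(\Delta y,\tau,0)\rangle|\lesssim\Lambda(\psi)\,\tau(b+\tau)+|\nabla\psi(z(t))|\sqrt{\vartheta\tau}.\tag{3}$$

*Step 3) Recovering the energy inequality.* An exact gradient flow satisfies $\Delta f\le-|\Delta y|^2/\tau$. The noisy run nearly does so, with the same constant.

**Lemma 3.** *(a) Every stretch satisfies $\Delta f\lesssim\vartheta$.*

*(b) Let $M=32n+48$, fix $p_0$, and let $\varepsilon$ be small enough. Suppose that, in frame units, $|p|\le p_0$, $b+\tau\le3$, and $\chi:=\vartheta+|p|^2h/r^2\le\varepsilon^M$. Then*
$$Q(S):=\Delta f+\langle p,\Delta y\rangle-|p|^2\tau/4<\varepsilon.$$

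By (a), $f(t)$ converges. From now on $a_0$ is its limit, and $f$ is measured from that limit. Constants may depend on the run. For all $t'\ge t$ we have
$$-C\vartheta(t)\le f(t')\le f(t)+C\vartheta(t),\qquad|y(t')-y(t)|^2\lesssim(|f(t)|+\vartheta(t))(t'-t).\tag{4}$$

*Step 4) Comparing neighboring frames.* Let $\theta=1/(n+2)$. For a fixed $R$, define
$$\mathcal N_{r,h}=\{(\zeta,\nu):\zeta\in X,\ \Pi_\zeta\nu=0,\ |\zeta|,|\nu|\le R\}.$$

**Lemma 4.** *(a) Suppose that, in frame units, $b+\tau\lesssim\varepsilon$ and $\vartheta\lesssim\varepsilon^2\tau$. If $\nu$ is a multiple of $(\Delta y,\tau,0)$ and $|z(t)|,|\nu|\le R-1$, then $\operatorname{dist}((z(t),\nu),\mathcal N_{r,h})\lesssim\varepsilon^\theta$.*

*(b) Fix a definable family of $C^1$ arcs $(z_s,\nu_s)_{1\le s\le2}$ with uniformly bounded values and derivatives. If such an arc stays within $\delta$ of some $\mathcal N_{r,h}$, then $|\int_1^2\langle\nu_s,z_s'\rangle\,ds|\lesssim\delta$.*

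For $R=3$ and $2h\le r$, let $V(r,h)$ be the supremum over $s\in[1,2]$ of the Hausdorff distance between $\mathcal N_{r,h}$ and $\mathcal N_{r,sh}$.

**Lemma 5.** *(a) Let $\varepsilon$ be small enough. Suppose that, in the original units, $f(t)=h>0$, $|y(t)-x_0|\le r\lesssim1$, $V(r,h)\le\varepsilon$, and $\vartheta(t)/h+h/r^2\le\varepsilon^4$. Then some checkpoint $t'$ satisfies*
$$t'-t\le\varepsilon^{1+\theta}r^2/h,\qquad d:=1-f(t')/h\ge\varepsilon,\qquad\max_{[t,t']}|y(\cdot)-y(t)|\lesssim\varepsilon^{\theta/2}d\,r.$$

*(b) There is a finite set $\mathcal L\subset\mathbb Q$, containing $2$ and depending only on $F$, with the following property. For each $x_0,a_0,\varepsilon$ there is $C_\varepsilon$ such that $V(r,h)\le\varepsilon$ whenever $r\le1/C_\varepsilon$ and $h/r^l\notin[1/C_\varepsilon,C_\varepsilon]$ for all $l\in\mathcal L$.*

We call the passage from $t$ to $t'$ a *drop*. We set $\mathcal E(F,B)=\{1/(l-2):l\in\mathcal L,\ l>2\}$.

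*Step 5) Identifying the exponent.*

**Lemma 6.** *The iterates converge to a stationary point $x_\infty$, and $|\nabla F(x_k)|^2=o(1/t_k)$. Let $r(t)=|y(t)-x_\infty|$ and $\beta=\sup\{s:r(t)=O(t^{-s})\}$. Then $\beta>0$ and*
$$|f(t)|\le t^{-1-2\min(\beta,\rho)+o(1)}.$$
*If $\beta<\rho$, then $l=2+1/\beta$ belongs to $\mathcal L$, $r(t)\asymp t^{-\beta}$, and $f(t)\asymp r(t)^l$.*

*Step 6) Identifying the direction.* If $\beta\ge\omega'$, let $\rho\uparrow\omega'$ in Lemma 6 and use Lemma 2(b) within windows. This gives case (B). Otherwise choose $\rho>\beta$. Lemma 4 then yields an approximate Euler identity, which combines with Lemma 3(b) to make $f/r^l$ almost decreasing. Appendix F deduces case (A). Appendix G derives Theorems 1–2.

### D. Understanding the Role of the Amplification Exponent

Take a constant step-size and $q=\infty$. Raising $\gamma$ lowers the floor $k^{1/2-\gamma}$ but leaves $\mathcal E$ unchanged. The relevant critical values are therefore the finitely many numbers $1/2+\beta$ with $\beta\in\mathcal E$.

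In Proposition 1, the error exponent is exactly $\min\{\gamma-1/2,\beta\}$. Beyond the critical value, further amplification does not even change the size of the leading term. The critical value is $1$ for $l=4$, and it tends to $1/2$ as the minimum becomes flatter.

## V. Conclusion

Above the noise floor, a bounded noisy gradient run on a tame objective has a rational rate, a limiting direction and an exact leading term. For ADC-DGD this explains and locates the phase transition in $\gamma$.

The theorems do not say which case or exponent a given run selects, nor that compressed and uncompressed runs share a limit. We have not shown that the loss $1/q$ is necessary. Theorem 2 also leaves out $0<\eta\le1/2$, where the bias caused by disagreement between nodes need not be summable.

## Appendix A: Proof of Lemma 1

We use three published results.

**Uniform Lipschitz stratification** ([18, Theorem 1.3.5], in the form of Definition 1.3.3(3) there, with $c=2$). The sets $X^j$ can be chosen definably in the frame so that the following holds with a uniform constant. For $\zeta\in X^j\setminus X^{j-1}$, list in decreasing order the indices $i<j$ with $\operatorname{dist}(\zeta,X^i)<\operatorname{dist}(\zeta,X^{i-1})$. Let $\zeta_1,\dots,\zeta_s$ be nearest points to $\zeta$ in these sets $X^i$. Put $d_m=|\zeta-\zeta_m|$ and $d_{s+1}=\infty$. Then
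$$\|(1-\Pi_\zeta)\Pi_{\zeta_1}\cdots\Pi_{\zeta_m}\|\lesssim d_1/d_{m+1}\qquad(1\le m\le s),\tag{5}$$
$$\|(\Pi_\zeta-\Pi_{\zeta'})\Pi_{\zeta_1}\cdots\Pi_{\zeta_m}\|\lesssim|\zeta-\zeta'|/d_{m+1}\qquad(0\le m\le s),\tag{6}$$
for all $\zeta'\in X^j\setminus X^{j-1}$ with $|\zeta-\zeta'|\le2d_1$.

**Quasi-convex decomposition** [9, Sec. 1]. The members of a definable family split into boundedly many pieces, in each of which any two points $\zeta,\zeta'$ are joined by a path of length $\lesssim|\zeta-\zeta'|$. We apply this to $X^j\setminus X^{j-1}$.

**Whitney–Glaeser extension** [21]. Suppose a vector field $U$ on a set $E$ satisfies $|U(\zeta)-U(\zeta')|\le K|\zeta-\zeta'|$ and $|\langle U(\zeta),\zeta'-\zeta\rangle|\le K|\zeta-\zeta'|^2$. Then some function $\sigma$ with $\Lambda(\sigma)\lesssim K$ has $\sigma=0$ and $\nabla\sigma=U$ on $E$.

*Part (a).* This is trivial if $|\zeta'-\zeta|\gtrsim d$. Otherwise, integrate (6) with $m=0$ along a short path in the piece.

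*Normal components are Lipschitz.* Let $U$ be a $1$-Lipschitz field that is tangent on $X^{j-1}$, and put $U^\perp=(1-\Pi)U$. With $\zeta_0=\zeta$,
$$U(\zeta)=\sum_{m=0}^{s-1}\Pi_{\zeta_1}\cdots\Pi_{\zeta_m}\big(U(\zeta_m)-U(\zeta_{m+1})\big)+\Pi_{\zeta_1}\cdots\Pi_{\zeta_s}U(\zeta_s).$$
The $m$-th difference has norm at most $2d_{m+1}$. So (5) gives $|U^\perp(\zeta)|\lesssim d_1$, and (6) gives $|(\Pi_\zeta-\Pi_{\zeta'})U(\zeta)|\lesssim|\zeta-\zeta'|$. Use the second bound when $|\zeta-\zeta'|<d_1$, and the first at both points otherwise. It follows that $U^\perp$ is $C$-Lipschitz on $X^j$.

*Correcting one piece.* Suppose $\nabla\psi$ is tangent on a set $E$ with $X^{j-1}\subset E\subset X^j$, and let $A$ be a piece of $X^j\setminus X^{j-1}$. The field $U=(\nabla\psi)^\perp$ is $C\Lambda(\psi)$-Lipschitz on $E\cup A$ and vanishes on $E$. This gives the second Whitney condition whenever one of the two points is in $E$. If both are in $A$, join them by a short path $c$ in $A$. Since $U(c)\perp c'$,
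$$|\langle U(\zeta),\zeta'-\zeta\rangle|=\Big|\int\langle U(\zeta)-U(c),c'\rangle\Big|\lesssim\Lambda(\psi)|\zeta-\zeta'|^2.$$
Let $\sigma$ be the extension. Then $\psi-\sigma$ is tangent on $E\cup A$, has the same gradient as $\psi$ on $E$, and satisfies $\Lambda(\psi-\sigma)\lesssim\Lambda(\psi)$. Boundedly many such corrections, in order of increasing dimension, produce a tangent function.

*Part (b).* Start from $\langle e,z-\zeta\rangle$ times a smooth cutoff supported in the ball of radius $d$ about $\zeta$, with $E=X^{j-1}\cup\{\zeta\}$.

*Part (c).* Start from $|z-z_0|^2$. At each correction, also prescribe $U=0$ on
$$Z=\{z:\operatorname{dist}(z,E\cup A)\ge\delta|z-z_0|\},\qquad0<\delta<1.$$
Since $z_0\in Z$, the identity $\nabla\psi(z_0)=0$ persists. For $\zeta\in E\cup A$ and $z\in Z$,
$$|U(\zeta)|\le\Lambda(\psi)|\zeta-z_0|\le\Lambda(\psi)(1+1/\delta)|\zeta-z|.$$
Thus $\Lambda(\sigma)\lesssim\Lambda(\psi)/\delta$. Outside $Z$, Taylor expansion from a nearby point of $E\cup A$ gives $|\sigma(z)|\lesssim\delta\Lambda(\psi)|z-z_0|^2$. Choose the successive constants $\delta$ so that these errors sum to at most $\frac12|z-z_0|^2$.

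*Part (d).* The set $X\setminus X^n$ is dense in both the hyperplane and the graph. By continuity, $\nabla\psi$ is tangent to both everywhere. With $u=(\hat x,a)$, this means
$$\partial_w\psi(u,0)=0,\qquad\partial_w\psi(u,H(u))=\langle\nabla_u\psi(u,H(u)),\nabla H(u)\rangle.$$
Since $|\nabla H|\lesssim1$, comparing the two points gives $|\langle\nabla_u\psi(u,0),\nabla H(u)\rangle|\lesssim\Lambda(\psi)|H(u)|$. Multiply by $r$. ∎

## Appendix B: Proof of Lemma 2

*A finite family.* For each power of two $T$, put $\pi=\vartheta(T)^2$. Fix the following deterministic family of $T^{O(1)}$ functions.

1. The coordinate functions.
2. For $(y,a)$ in a $\pi$-net of $B\times F(B)$, the function $\phi(x)=\psi(x,0,0)$ from Lemma 1(c), with frame $(0,a,1,0)$ and $z_0=(y,0,0)$. It is comparable to $|x-y|^2$, and $|\langle\nabla\phi,\nabla F\rangle|\lesssim|F-a|$.
3. Call a tuple $(y,a,R_1,R_2,u,\Lambda,m_-,m_+)$ *realizable* if some $\phi$ has $\Lambda(\phi)\le\Lambda$, $\nabla\phi(y)=u$, and $m_-\le\langle\nabla\phi,\nabla F\rangle\le m_+$ on $\{|x-y|\le R_1,\ |F-a|\le R_2\}$. Among the realizable tuples with entries bounded by $T$, choose a $\pi$-net, and include one witness $\phi$ for each net point.

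Let $i<j$, with $t=t_i\ge1$ and $T/2<t_j\le T$. Put $\bar\tau=1+t_j-t_i$. Since $k\asymp t_k^{1/(1-\eta)}$,
$$\sum_{i\le k<j}k^{-1-2\omega}\lesssim\min(\bar\tau,t)\,t^{-1-2\omega'},\qquad\sum_{i\le k<j}k^{-1-\omega}\lesssim\big(\bar\tau\,t^{-1-2\omega'}\big)^{1/2}.$$
For $\phi$ in the family, let $G=\pi+\max_{i\le k<j}|\nabla\phi(x_k)|$. We claim that almost surely, for all large $i$ and all such $j$ and $\phi$,
$$\Big|\sum_{i\le k<j}\langle\nabla\phi(x_k),\xi_k+e_k\rangle\Big|\lesssim G\sqrt{\vartheta\bar\tau}.\tag{7}$$
The second sum above handles $e_k$. For $\xi_k$, apply Azuma's inequality to $\sum\langle\nabla\phi(x_k),\xi_k\rangle\mathbf 1\{|\nabla\phi(x_k)|\le2^m\}$ for the $O(\log T)$ relevant integers $m$. Each failure probability is at most
$$2\exp\big(-c\,t^{2(\omega'-\rho)}\max(1,\bar\tau/t)\big)\le2\exp(-c'T^\delta)$$
for some $\delta>0$. A union bound and Borel–Cantelli prove (7). For stretches, $\bar\tau\asymp\tau$.

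*Part (a).* By (7), the partial sums of $\xi_k+e_k$ within a window are $O(\sqrt\vartheta)$. If $\eta=0$, the claim follows from the descent lemma and $\alpha L<2$. Otherwise, let $g=\nabla F(y)$ and let $D$ be the largest displacement within the window. Since $L\tau\le1/4$,
$$D\le\tfrac43\tau|g|+C\sqrt\vartheta,\qquad|\Delta y+\tau g|\le\tfrac13\tau|g|+C\sqrt\vartheta,$$
and the descent lemma again applies.

*Part (b).* By (a), $|\nabla F|^2\lesssim b$ at the start of each window of $S$, and the displacement within each window is $O(\sqrt b)$. Hence $|\nabla F(x_k)|^2+|F(x_k)-f(t)|\lesssim b$ throughout $S$, and $\sum|x_{k+1}-x_k|^2\lesssim b\tau$. Taylor's formula and (7) give, for $t_j\in S$,
$$\Big|\phi(x_j)-\phi(y)+\sum_{i\le k<j}\alpha_k\langle\nabla\phi,\nabla F\rangle(x_k)\Big|\lesssim G\sqrt{\vartheta\tau}+\Lambda(\phi)b\tau.\tag{8}$$
Use a function of type 2 with parameters near $(y,f(t))$. The largest displacement $D$ in $S$ then satisfies $D^2\lesssim b\tau+D\sqrt{\vartheta\tau}$, so $D^2\lesssim b\tau$. Choose $C_0$ twice as large as these bounds require.

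*Part (c).* Normalize so that $\max(\Lambda(\phi),|\nabla\phi(y)|)=1$. We may assume $|m_\pm|\lesssim1$. The data of $\phi$ and $B_S$ form a realizable tuple. Let $\tilde\phi$ be the witness of a nearby net point. By the choice of $C_0$, its box contains all iterates of $S$. Moreover,
$$\tilde\phi(y(t'))-\tilde\phi(y)=\langle\nabla\phi(y),\Delta y\rangle+O(\Lambda(\phi)b\tau+\pi),$$
and for $\tilde\phi$ we have $G\lesssim|\nabla\phi(y)|+\Lambda(\phi)\sqrt{b\tau}+\pi$. Apply (8) to $\tilde\phi$ and divide by $\tau$. The extra error $O(\pi)$ is absorbed because $\pi\le\min(b,\sqrt{\vartheta/\tau})$. ∎

## Appendix C: Proof of Lemma 3

Put $e_a=(0,1,0)\in\mathbb R^n\times\mathbb R\times\mathbb R$. In frame units, call $b+\tau$ the *size* of a stretch.

**Claim.** *Suppose the hypotheses of (b) hold but $Q(S)\ge\varepsilon$. Then there are $s\ge\varepsilon^{32(n+1)}$, a stretch $S'\subset S$ of size at most $s$ with initial point $z$, and a tangent $\psi$, such that*
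$$\Delta f(S')\ge\varepsilon^2s,\qquad|\nabla\psi(z)-e_a|\le\varepsilon^2,\qquad\Lambda(\psi)\le\varepsilon^2/s.$$

*Proof.* The quantity $Q$ is additive over stretches. By Lemma 2(a), it is at most $C\chi$ on a window. Put $\iota=\varepsilon^{16}$ and $s_j=3\iota^{2j}$, so that $\chi\le\iota s_{n+1}$.

Starting from $S_0=S$, we construct stretches $S_j$ of size at most $s_j$, with $Q(S_j)\gtrsim\varepsilon s_j$, whose checkpoints $z(\cdot)$ stay at distance at least $s_j/\iota$ from $X^{j-1}$.

Call a checkpoint of $S_j$ *near* a piece of $X^j\setminus X^{j-1}$ if its distance to that piece is less than $\iota s_j$. Scan $S_j$ from left to right. At a checkpoint near a piece, jump to the last checkpoint near that piece. Otherwise, advance to the last checkpoint before the next near one. In either case, then advance one window.

No piece is used twice, so this cuts $S_j$ into boundedly many parts. One part $S'$ has $Q(S')\gtrsim\varepsilon s_j$. It is not one of the added windows, so there are two cases.

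*Case 1: no checkpoint of $S'$ is near a piece.* Then $S'$ stays at distance at least $\iota s_j=s_{j+1}/\iota$ from $X^j$. In particular $j\le n$.

The function $u=f+\langle p,y\rangle-|p|^2t/4$ increases by $Q(S')$ over $S'$, with upward steps at most $C\chi$. Put $\ell=c'\varepsilon s_{j+1}$. Between the end values of $u$, choose $\gtrsim\varepsilon s_j/\ell$ intervals of length $\ell$, separated by gaps of length $\ell$. For each interval, take the first checkpoint at or above its top and the last earlier checkpoint at or below its bottom.

The resulting stretches are disjoint. On each, $u$ increases by at least $\ell$ and oscillates by at most $2\ell$. One of them has $\tau\lesssim\ell/\varepsilon$. On it, $b\le\vartheta+2\ell+C\sqrt{b\tau}+C\tau$, so its size is $\lesssim\ell/\varepsilon$. For small $c'$, it serves as $S_{j+1}$.

*Case 2: both ends of $S'$ are near the same piece.* This case must occur for some $j\le n+1$. Write $s=s_j$. Apply Lemma 1(a) and (b) to nearby points of the piece, with $d=s/(2\iota)$. We obtain a tangent $\psi$ with
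$$\Lambda(\psi)\lesssim\iota,\qquad\nabla\psi(z)=(\Delta y,\Delta f,0)+O(\iota s).$$
By (3),
$$\tau Q(S')\le|\Delta y|^2+\tau\Delta f\lesssim\sqrt\iota\,s^2.$$
Hence $\tau\lesssim\varepsilon^7s$ and $|\Delta y|\lesssim\varepsilon^{7/2}s$. It follows that $\Delta f\ge Q(S')-p_0|\Delta y|\gtrsim\varepsilon s$. The function $\psi/\Delta f$ proves the claim. ∎

*Part (a).* Return to the original units, and fix a small constant $\varepsilon$. Call a stretch a *rise* if $\Delta f=\max f-\min f\ge\vartheta$. For $c\ge\vartheta$, an inclusion-minimal stretch with $\Delta f\ge c$ is a rise, and has $\Delta f\le c+C\vartheta$.

Suppose some stretch has $\Delta f\ge\varepsilon^{-M(n+1)}\vartheta$. Keeping this $\vartheta$, let $S_0$ be a minimal sub-stretch with that property. We construct rises $S_0\supset\dots\supset S_{n+1}$. Let $b_i,\tau_i$ be their parameters, and put $m_i=\sqrt{\tau_i/b_i}$.

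Given $S_{i-1}$, use a frame with $h=b_{i-1}$ and $r=\sqrt{b_{i-1}\tau_{i-1}}$. Here $h\le r$, since $b_0$ is small. The claim applies with $p=0$. Inside the resulting $S'$, choose a rise $S_i$ with $b_i\ge\varepsilon^Mb_{i-1}$. Set
$$\phi_i(x)=(r^2/h)\,\psi((x-x_0)/r,a,0),$$
where $a$ is the initial level of $S'$ in the frame. By the claim and Lemma 1(d), on the box of every sub-stretch of $S_i$,
$$\langle\nabla\phi_i,\nabla F\rangle=1+O(\varepsilon^2),\qquad|\nabla\phi_i|\lesssim\varepsilon^2m_{i-1},\qquad\Lambda(\phi_i)\le\varepsilon^2/b_i.\tag{9}$$

Let $w_i$ be the value of $\nabla\phi_i$ at the initial point of $S_{n+1}$. We show that
$$\Big|w_j+\sum_{i<j}c_iw_i\Big|\gtrsim m_j\qquad\text{whenever }\sum_{i<j}|c_i|\le\tfrac14.\tag{10}$$
Apply Lemma 2(c) on $S_j$ to $\phi=\phi_j+\sum_{i<j}c_i\phi_i$. Since $|\Delta y|/\tau_j+\sqrt{\vartheta/\tau_j}\lesssim1/m_j$, we get $|\nabla\phi|\gtrsim m_j$ at the start of $S_j$. Across $S_j$, this gradient changes by $O(\varepsilon^2m_j)$. This proves (10). In particular, $m_j\lesssim\varepsilon^2m_{j-1}$.

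The $n+1$ vectors $w_i\in\mathbb R^n$ satisfy a nontrivial relation $\sum c_iw_i=0$. Choose $j$ maximizing $5^{-j}|c_j|$, and normalize so that $c_j=1$. Then (10) applies, and with (9) it gives
$$m_j\lesssim\Big|\sum_{i>j}c_iw_i\Big|\lesssim5^n\varepsilon^2m_j.$$
This is false for small $\varepsilon$, which proves (a).

*Part (b).* If $Q(S)\ge\varepsilon$, the claim gives a stretch with $\Delta f\ge\varepsilon^{-14}\vartheta$. For small $\varepsilon$ this contradicts (a). ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Lemma 4(a).* By (3), every tangent $\psi$ satisfies $|\langle\nabla\psi(z),\nu\rangle|\lesssim\varepsilon(\Lambda(\psi)+|\nabla\psi(z)|)$. Let $j$ be the least index with $\operatorname{dist}(z,X^j)\le\varepsilon^{(j+1)\theta}$, and let $\zeta\in X^j$ be nearest to $z$. For small $\varepsilon$, we have $\operatorname{dist}(\zeta,X^{j-1})\ge\varepsilon^{j\theta}/2$.

For a unit tangent vector $e$ at $\zeta$, Lemma 1(b) gives $\psi$ with $\Lambda(\psi)\lesssim\varepsilon^{-j\theta}$ and $|\nabla\psi(z)-e|\lesssim\varepsilon^\theta$. Hence $|\langle e,\nu\rangle|\lesssim\varepsilon^\theta+\varepsilon^{1-j\theta}\lesssim\varepsilon^\theta$. The required point is $(\zeta,\nu-\Pi_\zeta\nu)$.

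*Lemma 4(b).* Choose definably $(\tilde z_s,\tilde\nu_s)\in\mathcal N_{r,h}$ within $2\delta$ of $(z_s,\nu_s)$. Split $[1,2]$ into boundedly many intervals on which this choice is $C^1$, is monotone in each coordinate, and has $\tilde z_s$ in a single $X^j\setminus X^{j-1}$. On each interval $\langle\tilde\nu,\tilde z'\rangle=0$, so
$$\int\langle\nu,z'\rangle=\int\langle\nu,(z-\tilde z)'\rangle+\int\langle\nu-\tilde\nu,\tilde z'\rangle.$$
The first term is $O(\delta)$ by integration by parts. The second is $O(\delta)$ because $\tilde z$ has bounded length. ∎

*Lemma 5(a).* Take a stretch starting at $t$ whose duration in frame units lies in $[\frac12\varepsilon^{1+\theta},\varepsilon^{1+\theta}]$. Suppose $d<\varepsilon$. Then $b\lesssim\varepsilon$ by (4).

View the same stretch in the frames $(r,sh)$, $1\le s\le2$. By Lemma 4(a) and $V\le\varepsilon$, the arc
$$z_s=\big((y(t)-x_0)/r,\ 1/s,\ 0\big),\qquad\nu_s=(\Delta y,s\tau,0)/|(\Delta y,\tau)|$$
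stays within $O(\varepsilon^\theta)$ of $\mathcal N_{r,h}$. Lemma 4(b) gives $\tau\lesssim\varepsilon^\theta|(\Delta y,\tau)|$. Therefore $\tau\lesssim\varepsilon^\theta\sqrt{\varepsilon\tau}$, that is, $\tau\lesssim\varepsilon^{1+2\theta}$. This is a contradiction.

So $d\ge\varepsilon$. By (4), $b\lesssim d$, and the displacement is $\lesssim\sqrt{d\,\varepsilon^{1+\theta}}\le\varepsilon^{\theta/2}d$.

*Lemma 5(b).* Take a finite $\varepsilon/8$-net of the bounded region containing all the sets $\mathcal N_{r,h}$. By uniform monotonicity, the distance from each net point to $\mathcal N_{r,h}$ has uniformly bounded variation in $h$. If $V(r,h)>\varepsilon$, one of these distances varies by at least $\varepsilon/2$ on $[h,2h]$. Hence $\{h:V(r,h)>\varepsilon\}$ meets a number of dyadic intervals that is bounded independently of $r$.

The endpoints of its components are definable functions of $(r,\varepsilon,x_0,a_0)$, and the two endpoints of each component have bounded ratio. As $r\to0$, each endpoint is comparable to some $r^l$. Only finitely many $l$ occur in this family. Let $\mathcal L$ consist of them and $2$. ∎

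## Appendix E: Proof of Lemma 6

We work in the original units.

*Convergence.* Take $x_0=0$ and a fixed $r\ge1+\max_B|x|$. Since $\mathcal N_{r,h}$ converges at a polynomial rate as $h\to0$, we have $V(r,h)\le h^\kappa$ for some $\kappa>0$ and all small $h$. Decrease $\kappa$ below $1/4$ if necessary, and far enough that some $\delta>0$ satisfies
$$(1+\delta)(1+4\kappa)<1+2\rho,\qquad(1+\delta)(1-\kappa\theta)<1.$$
Starting at a late time $t$, perform drops with $\varepsilon=h^\kappa$ while the level $h$ exceeds $t^{-1-\delta}$. Halving $h$ takes time $\lesssim h^{\kappa\theta-1}$, so the total time is $o(t)$. By (4), $|f(t)|\lesssim t^{-1-\delta}$.

Summing (4) over dyadic time intervals gives convergence, with $r(t)\lesssim t^{-\delta/2}$. Lemma 2(b) gives $|\nabla F(x_k)|^2\lesssim t_k^{-1-\delta}$. Thus $x_\infty$ is stationary and $|f(t)|\lesssim r(t)^2$. From now on $x_0=x_\infty$.

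*The bound on $f$.* Let $\bar r(t)=\sup_{t'\ge t}r(t')$, and fix a small $\varepsilon$. For any level $0<h\lesssim\bar r(t)^2$, some $r\in[\bar r(t),C\bar r(t)]$ avoids the strips of Lemma 5(b) and has $h/r^2\le\varepsilon^4/2$. So, after time $t$, halving a level $h\ge C\vartheta(t)$ takes time $\lesssim\bar r(t)^2/h$. Therefore
$$f(t')\lesssim\bar r(t)^2/t+\vartheta(t)\qquad(t'\ge2t),\tag{11}$$
which gives the stated bound.

*Chains of drops.* Suppose $\beta<\rho$, and put $l=2+1/\beta$ and $a(t)=f(t)/r(t)^l$. Choose a new $\kappa>0$ such that
$$\mathcal L\cap[l-2\kappa,l+2\kappa]\subset\{l\},\qquad(\beta+\kappa)(l+\kappa)<1+2\rho.$$
Whenever $r(t)\ge t^{-\beta-\kappa}$, we then have $\vartheta(t)=o(r(t)^{l+\kappa})$. At such a time, Lemma 5 with $r=r(t)$ provides a drop if
$$r^{l+\kappa}\le f\le r^{l-\kappa}\qquad\text{and}\qquad a\notin[1/C_\varepsilon,C_\varepsilon].\tag{12}$$
If $l\notin\mathcal L$, the second condition is unnecessary.

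Given a large $K$, fix $\varepsilon$ so small that a drop changes $r$ by a factor at most $2$ and does not increase $f/r^m$ for any $m\in[0,K]$. This is possible because $r$ changes by a relative amount $O(\varepsilon^{\theta/2}d)$.

Consider consecutive drops starting at radius $r_0$. At the start of each,
$$r^{l+\kappa-K}\le f/r^K\le r_0^{l-\kappa-K}.$$
Hence $r\ge r_0^{1+\sigma}$ throughout, where $\sigma>0$ is as small as we wish if $K$ is large. We choose it so that $(\beta+\kappa/2)(1+\sigma)\le\beta+\kappa$ and $(\beta+\kappa/4)(1+\sigma)\le\beta+\kappa/3$. Each chain is finite, since $f$ decreases geometrically while $r$ is bounded below.

*The lower bound on $a$.* There is no late time $t_1$ with
$$r_1:=r(t_1)\ge t_1^{-\beta-\kappa}\qquad\text{and}\qquad f(t_1)<r_1^{l+\kappa}.\tag{13}$$
Otherwise (4) would give $r(t_2)\ge r_1/2$ at some time $t_2\gtrsim r_1^{-1/\beta-\kappa}$, contrary to the definition of $\beta$.

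Suppose $r(t)\ge t^{-\beta-\kappa/2}$ and $a(t)<1/C_\varepsilon$. Then either (13) already holds, or a chain of drops leads to it. So, at late times,
$$r(t)\ge t^{-\beta-\kappa/2}\quad\Longrightarrow\quad a(t)\ge1/C_\varepsilon.\tag{14}$$

*Entering the strip.* Along some sequence of times, $r(t)\ge t^{-\beta-o(1)}$. At these times (11) gives $f\le r^{l-\kappa}$. If $l\notin\mathcal L$, drops would again lead to (13). Hence $l\in\mathcal L$. Performing drops while $a>C_\varepsilon$, we reach an arbitrarily late time $t_1$ with $a(t_1)\le C_\varepsilon$ and $r(t_1)\ge t_1^{-\beta-\kappa/3}$.

*Staying in the strip.* Follow the run from $t_1$ for as long as $r(t)\ge t^{-\beta-\kappa/2}$. When $a\lesssim1$, one window changes $r$ by $o(r)$ and increases $f$ by at most $o(r^l)$, by (4). If $a\le C_\varepsilon$, advance one window; afterwards $a\le2C_\varepsilon$. If $C_\varepsilon<a\le2C_\varepsilon$, perform a drop. Thus $a\lesssim1$ throughout.

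By (4), halving $r$ now takes time $\gtrsim r^{2-l}=r^{-1/\beta}$. Hence $r(t)\gtrsim\min(r(t_1),t^{-\beta})$, up to and including any first violation of $r(t)\ge t^{-\beta-\kappa/2}$. For large $t_1$, no violation can therefore occur. With (14), we obtain $a\asymp1$ and $r(t)\gtrsim t^{-\beta}$.

Finally, (4) now gives $\bar r\asymp r$. For $u(t)=t^\beta r(t)$ and $2t\le t'\le3t$, inequality (11) becomes $u(t')^l\lesssim u(t)^2+1$. Since $l>2$, the function $u$ is bounded. ∎

## Appendix F: Completion of the Proof of Theorem 3

Assume $\beta<\rho$. Choose checkpoints $T_i$ with $T_{i+1}-T_i\asymp\varepsilon_iT_i$, where $\varepsilon_i=T_i^{-\kappa}$ and $\kappa>0$ is a new small constant. View the $i$-th stretch in the frame centered at $x_\infty$ with $r=r(T_i)$ and $h=r^l$. Its initial point is $(\hat x_i,a_i,0)$, where $|\hat x_i|=1$ and $a_i\asymp1$. Its duration is $\tau\asymp\varepsilon_i$.

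For a large fixed $R$, let $\mathcal D$ be the Hausdorff limit of $\mathcal N_{r,r^l}$ as $r\to0$. The Hausdorff distance to this limit, the normalized $\vartheta$, and $h/r^2$ are all polynomially small in $T_i$. For small $\kappa$, they are $o(\varepsilon_i^{2M})$.

By (3), $|\Delta y|\to0$. Also $a_{i+1}=(a_i+\Delta f)/|\hat x_i+\Delta y|^l$, so
$$\log\frac{a_{i+1}}{a_i}\le\frac{\Delta f}{a_i}-l\langle\hat x_i,\Delta y\rangle+C|\Delta y|^2.\tag{15}$$
Write $\Delta^\perp$ for the component of $\Delta y$ orthogonal to $\hat x_i$. Then $|\hat x_{i+1}-\hat x_i|\lesssim|\Delta^\perp|$.

*Steep stretches.* Call a stretch *steep* if $b>K\tau$, for a large constant $K$. Then $\Delta f\le-b/2$ by (4), and $|\Delta y|\lesssim b/\sqrt K$. So (15) gives
$$\log(a_{i+1}/a_i)\le-cb.\tag{16}$$

*Other stretches.* Here $b+|\Delta y|\lesssim\tau$. Lemma 3(b), with $p=2\Delta y/\tau$ and $\varepsilon=\varepsilon_i^2$, gives
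$$\Delta f\le-|\Delta y|^2/\tau+\varepsilon_i^2.$$
Next view the stretch in the frames $(sr,(sr)^l)$, $1\le s\le2$. By Lemma 4(a), the arc
$$z_s=(\hat x_i/s,\ a_i/s^l,\ 0),\qquad\nu_s=(\Delta y/(s\tau),\ s^{l-2},\ 0)$$
stays within $O(\varepsilon_i^\theta)$ of $\mathcal D$, and hence of $\mathcal N_{r,r^l}$. Lemma 4(b) yields the Euler identity
$$\langle\hat x_i,\Delta y\rangle=-la_i\tau+O(\tau\varepsilon_i^\theta).\tag{17}$$
Substitute both estimates in (15). The radial terms cancel, leaving
$$\log(a_{i+1}/a_i)\le-c|\Delta^\perp|^2/\tau+C\tau\varepsilon_i^\theta.\tag{18}$$
For every $s>0$, we have $\sum_{j\ge i}\varepsilon_j^{1+s}\lesssim\varepsilon_i^s$. So (16) and (18) show that $a_i$ tends to some $a_*>0$.

*A Łojasiewicz inequality on $\mathcal D$.* Let $\mathcal K$ be the compact set of pairs $((x,a,0),(u,1,0))$ with $|x|=1$ and $|a|,|u|\le C$, where $C$ is large. Put $\mathcal D_1=\mathcal D\cap\mathcal K$. Letting $r\to0$ in Lemma 4(b), applied to arbitrary subarcs, shows that $\langle u,x'\rangle+a'=0$ along definable $C^1$ arcs in $\mathcal D_1$.

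Near $a_*$, on each side, either every level $a$ or no level occurs in $\mathcal D_1$. In the first case, choose definably for each $a$ a point minimizing $|u^\perp|$, the norm of the component of $u$ orthogonal to $x$. Since $x(a)$ is bounded and definable, $|x'(a)|\le|a-a_*|^{-\mu}$ near $a_*$, for some $\mu\in[\frac12,1)$. Since $x'\perp x$, we have $1\le|u^\perp||x'|$. Therefore
$$|u^\perp|\ge|a-a_*|^\mu\qquad\text{on }\mathcal D_1\text{, for }a\text{ near }a_*.$$
If $\mathcal D_1$ is empty, all late stretches are steep. Otherwise, the Łojasiewicz inequality bounds the distance to $\mathcal D_1$ on $\mathcal K$ by a positive power of the distance to $\mathcal D$. Apply this to $(z_1,\nu_1)$. For some $\sigma\in(0,\theta/2]$, late stretches that are not steep satisfy
$$|a_i-a_*|^\mu\lesssim G_i:=|\Delta^\perp|/\tau+\varepsilon_i^\sigma.$$

*The direction.* For a large $C$, put
$$A_i=\log(a_i/a_*)+C\sum_{j\ge i}\varepsilon_j^{1+2\sigma}.$$
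By (16) and (18), $A_i$ decreases to $0$. On steep stretches, $A_i-A_{i+1}\gtrsim b\gtrsim|\Delta^\perp|$. On the others, $A_i-A_{i+1}\gtrsim\tau G_i^2$ and $A_i^\mu\lesssim G_i$, so concavity gives
$$A_i^{1-\mu}-A_{i+1}^{1-\mu}\gtrsim\tau G_i\ge|\Delta^\perp|.$$
Hence $\sum_i|\hat x_{i+1}-\hat x_i|<\infty$, and $\hat x_i$ converges.

*The radius.* On a stretch that is not steep, (17) gives
$$r(T_{i+1})^{2-l}-r(T_i)^{2-l}=\big(l(l-2)a_*+o(1)\big)(T_{i+1}-T_i).$$
On a steep stretch, both the left side and $T_{i+1}-T_i$ are $O(T_ib)$, and these values of $b$ are summable. By Kronecker's lemma, the steep stretches before $T_i$ contribute $o(T_i)$. Thus $r(T_i)^{2-l}\sim l(l-2)a_*T_i$.

It follows that $T_i^\beta(y(T_i)-x_\infty)\to v$, where $|v|^{2-l}=l(l-2)a_*$. Moreover,
$$T_i^{1+2\beta}f(T_i)\to a_*|v|^l=\frac{|v|^2}{l(l-2)}=\frac{\beta^2|v|^2}{1+2\beta}.$$
Since $b$ and $\tau$ tend to $0$ in frame units, Lemma 2(b) extends both limits to all iterates. This is case (A). ∎

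## Appendix G: Proofs of Theorems 1–2 and Proposition 1

*Truncation.* Fix a rational $\omega_1\in(0,\omega)$ and put $J_k=k^{-1/2-\omega_1}$. If $q=\infty$, use a large finite $q$, so that $s:=q(\gamma-\frac12-\omega_1)>1$.

The noise term in (1) exceeds $J_k$ in norm with probability $O(k^{-s})$, hence only finitely often. The conditional mean of the discarded part is $O(J_kk^{-s})$. So, after truncation and centering, the noise equals $\xi_k+e_k$, where $\xi_k$ is a martingale difference with $|\xi_k|\le2J_k$, and $|e_k|=O(k^{-1-\omega_1})$ almost surely.

*Theorem 1.* On $B^N$, the gradient of $L_\alpha$ has Lipschitz constant at most $1-\lambda_N+\alpha L<2$. Apply Theorem 3 for every rational $\omega_1<\omega$. Either (A) holds for one of them, or (B) holds for all of them and hence for $\omega$. ∎

*Theorem 2.* The gradients are bounded on $B$, and $\mathbf Z$ contracts the disagreement between nodes. By (1), the disagreement is therefore $O(\alpha_k+J_k)$. This is $o(k^{-\omega})$ when $\omega_1$ is close to $\omega$.

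The mean satisfies (2) with an additional error $O(\alpha_k^2+\alpha_kJ_k)$. This error is $O(k^{-1-\omega_1})$, since $\eta>\frac12$ and $\omega_1<2\eta-1$. Conclude as for Theorem 1. ∎

*Proposition 1.* Write $x_k=(u_k,s_k)$ and $\omega=\gamma-\frac12$. The noise series in the second coordinate converges almost surely. We work on the event that its partial sums stay in $[-R,R]$. On that event, $s_\infty-s_k$ is the tail of the series, which is at most $k^{-\omega+o(1)}$ in absolute value by Hoeffding's inequality. The central limit theorem and Kolmogorov's zero–one law give
$$\limsup k^\omega(s_k-s_\infty)=+\infty,\qquad\liminf k^\omega(s_k-s_\infty)=-\infty.$$

The sequence $u_k$ is bounded and satisfies Theorem 3 for $g$, with limit $0$. In case (A), comparing the two limits forces the exponent to be $\beta=1/(l-2)$ and $|v|^{l-2}=1/(l-2)$.

If $\omega<\beta$, case (B) must hold. Its bound on $g(u_k)$ gives $|u_k|\le k^{-(1+2\omega)/l+o(1)}=o(k^{-\omega})$. This proves the second assertion.

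If $\omega>\beta$, we show that (B) has probability zero. Fix all noise after the first step, and suppose that two values of $u_2$ both lead to (B). The difference of the two solutions is multiplied at step $k$ by a factor $1-\alpha g''(\cdot)>0$. These values of $g''$ are at most $k^{-\omega(l-2)+o(1)}$, which is summable. So the difference can tend to $0$ only if it is identically $0$.

Thus at most one value of $u_2$ leads to (B). Since $u_2$ has a density and is independent of the later noise, (A) holds almost surely. This proves the first assertion. ∎
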